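\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\A}{\mathcal{A}}

\title{\bf Asymptotically Sharp Robustness of Associative Memory\\
in Chain-Structured Threshold Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An associative memory recalls a pattern when the encoded cue falls in the region of attraction (ROA) of the right attractor. For chain-structured threshold-linear networks with $n$ neurons, He and Li found polyhedral inner approximations of these regions. Their polyhedra exist for only part of the parameter range and certify a radius of $O(n^{-1/2})$. We study the largest Euclidean ball around an attractor that lies in its true ROA, for any fixed admissible parameters. As $n\to\infty$, its radius is asymptotic to an explicit constant times $(\log n)^{-3/4}$ for all attractors except the $O(\sqrt{\log n\log\log n})$ closest to the ends of the chain. For those attractors we determine the exponent of $n$, and at the ends the radius has order $n^{-1/2}$. We also extend the separating-hyperplane theorem of He and Li to all admissible parameters.
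\end{abstract}

\section{Introduction}

An auto-associative memory restores a stored pattern from a corrupted cue. In attractor models such as the Hopfield network~\cite{hopfield}, each pattern is assigned to a stable equilibrium, and the ROA of that equilibrium determines how much corruption can be corrected. Symmetric threshold-linear networks (TLNs) are well suited to this role. Their convergence is understood~\cite{hahnloser}, and when the weights come from a graph, their attractors correspond to its maximal cliques~\cite{curto}. Less is known about their ROAs. Nullcline arrangements restrict where trajectories can go~\cite{lienkaemper}, and ROA boundaries of rectified networks can be traced numerically~\cite{eisenmann}. The dependence of the ROA radius on network size has been studied for coupled oscillators~\cite{ogranovich,groisman}.

The closest work is that of He and Li~\cite{heli}, who built an online memory system on a chain-structured TLN with parameters $\epsilon\in(0,1)$, $\delta>0$ and $c>0$. They constructed forward-invariant polyhedra, split each one between two ROAs by a hyperplane~\cite[Thm.~3]{heli}, and derived a noise certificate~\cite[Thm.~4]{heli}. However, the polyhedra require $\epsilon\ge1/2$, and the certified radius in latent space is $O(n^{-1/2})$. An inner approximation cannot tell whether this decay is a property of the network or of the certificate.

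We settle this question for all fixed $\epsilon,\delta,c$. Let $R_i$ be the distance from the $i$-th attractor to the complement of its ROA, and put
\begin{equation}\label{eq:dc}
d_i:=\min\{i,n-i\},\qquad
d_c(n):=\Big(\frac{\delta+\epsilon}{4(3\delta+2\epsilon)}\,\log n\,\log\log n\Big)^{1/2}.
\end{equation}
Our main result (Theorem~\ref{thm:main}) shows that, for fixed $\gamma>0$ and $n\to\infty$,
\begin{equation}\label{eq:sharp}
R_i=(1+o(1))\,\frac{2c}{(2-\epsilon)\,\pi^{1/4}}
\Big(\frac{3\delta+2\epsilon}{(\delta+\epsilon)\log n}\Big)^{3/4}
\qquad\text{whenever } d_i\ge(1+\gamma)d_c(n).
\end{equation}
For these attractors the radius certified by the polyhedra is improved by a factor of order at least $\sqrt n/(\log n)^{3/4}$, and no certificate can improve the leading term further. The restriction on $d_i$ is needed: if $d_i/d_c(n)\to\gamma\in[0,1]$, then $R_i=n^{-(1-\gamma^2)/2+o(1)}$.

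After recalling the model (section~\ref{sec:TLN}), we extend the hyperplane theorem to all parameters (section~\ref{sec:plane}). The proof of~\eqref{eq:sharp} must follow trajectories far outside such polyhedra. A small perturbation spread over all neurons can silence the whole network. The weakened memory trace then regrows for a time of order $\log n$, diffusing along the chain as it does so, and finally contracts onto the pair of neurons at its peak. We analyze the contraction in section~\ref{sec:gaps} and the diffusion in section~\ref{sec:heat}, and combine them in section~\ref{sec:radius}.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. Inequalities, $|\cdot|$ and $[\cdot]_+=\max\{\cdot,0\}$ act entrywise on vectors. For $y\in\mathbb R^n$, $\bar y$ is the mean entry, $\osc y=\max_ky_k-\min_ky_k$, and $\nabla y_k=y_{k+1}-y_k$. Constants $C$, and those implied by $O(\cdot)$, depend only on $\epsilon$ and $\delta$ unless stated otherwise. Differential inequalities for maxima and minima hold almost everywhere; at almost every time, the derivative of an extremum equals that of any term attaining it.

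\section{Threshold Linear Networks}\label{sec:TLN}

\begin{definition}[\cite{heli}]
For $n\ge3$, $\epsilon\in(0,1)$, $\delta>0$ and $c>0$, the \emph{chain-structured TLN} (CSTLN) is
\begin{equation}\label{eq:tln}
\dot x=-x+[y]_+,\qquad y=Wx+c\one,\qquad x\in\mathbb R^n,
\end{equation}
where $W_{kk}=0$, $W_{kl}=-1+\epsilon$ if $|k-l|=1$, and $W_{kl}=-1-\delta$ otherwise.
\end{definition}

Replacing $x$ by $x/c$, we take $c=1$ from now on; all radii scale linearly with $c$. Set
\[
a=1+\delta,\quad b=1-\epsilon,\quad \kappa=a-b,\quad \mu=\delta+2\kappa,\quad \Lambda=1+\mu=a+2\kappa,\quad h=\frac1{1+b}.
\]
Let $M$ be the tridiagonal matrix with $a$ on the diagonal and $\kappa$ next to it. Then $W=M-a\one\one^\top$, which separates local excitation from global inhibition in the spirit of~\cite{curto}. The operator norms of $M$ on $\ell_1$, $\ell_2$ and $\ell_\infty$ are at most $\Lambda$. With $u=[y]_+$, $U=\one^\top u$ and $u_0=u_{n+1}=0$, the inputs obey the closed system
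\begin{equation}\label{eq:y}
\dot y=\one-y+Wu,\qquad\text{that is,}\qquad
\dot y_k=-y_k+au_k+\kappa(u_{k-1}+u_{k+1})+1-aU .
\end{equation}
Since $\dot x=-x+u$, if $u$ converges then $x$ converges to the same limit.

By~\cite[Lemmas~1 and~2]{heli}, each pair $\{i,i+1\}$ supports exactly one equilibrium $x^{*,i}$. It is an attractor, and its two nonzero entries equal $h$. Each triple $\{i-1,i,i+1\}$ supports exactly one equilibrium $x^{\dagger,i}$. It is a saddle, with nonzero entries $(\epsilon,\delta+2\epsilon,\epsilon)/\Delta$, where $\Delta=\delta+4\epsilon-2\epsilon^2$.

\begin{definition}
Let $\A_i$ be the ROA of $x^{*,i}$. The \emph{robustness radius} of $x^{*,i}$ is
$R_i:=\min\{\|x-x^{*,i}\|_2:x\notin\A_i\}$.
\end{definition}

The minimum exists because $\A_i$ is open. We will need the following bounds, which do not depend on $n$.

\begin{lemma}[Uniform bounds]\label{lem:bounds}
Every solution satisfies $\bar y(t)\le[\bar y(0)]_+e^{-bnt}+1/(bn)$. For each $B\ge1$ there is $C_B\ge1$ such that, if
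\begin{equation}\label{eq:B}
\osc y(0)\le B,\qquad -B\le\bar y(0)\le Bn,
\end{equation}
then $\osc y(t)\le C_B$ for $t\ge0$ and $\|y(t)\|_\infty\le C_B$ for $t\ge1$.
\end{lemma}

\begin{proof}
The off-diagonal entries of $W$ are at most $-b$, and $U\ge n\bar y$. Hence $\dot{\bar y}\le1-bn\bar y$ whenever $\bar y\ge0$, which gives the first claim. By~\eqref{eq:y},
\[
\tfrac{d}{dt}\osc y\le-\osc y+\Lambda\max_ku_k\le\mu\osc y+\Lambda[\bar y]_+ .
\]
Under~\eqref{eq:B}, both $\int_0^1[\bar y]_+dt$ and $\bar y(1)$ are at most $(B+1)/b$. This bounds $\osc y$ on $[0,1]$ and bounds $\max_ky_k(1)$ from above. Since $\dot y_k\le1-y_k$, the maximum stays bounded above for $t\ge1$, and the first inequality in the display then bounds $\osc y$ for $t\ge1$. Finally, $\max_ky_k\ge-B$ at all times, because all entries of $y$ increase when they are all negative.
\end{proof}

\section{Region of Attraction Analysis}

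\subsection{ROA certification via a separating hyperplane}\label{sec:plane}

The sets $\mathcal R^{(i)}_{\rm FI}$ of~\cite[Thm.~2]{heli} are defined by $y_i\ge\alpha$, $y_{i\pm1}\le\beta$, and $y_k\le0$ for $|k-i|\ge2$. The conditions imposed on $\alpha,\beta\ge0$ include $a\alpha\ge1$ and $2b\beta\le1-\alpha$, so neuron $i$ must silence the outer neurons by itself. Letting all three neurons share this task removes the restriction on the parameters. For $2\le i\le n-1$, put $\alpha_0=1/(a+b)$ and $J_\pm=au_{i\mp1}+au_i+bu_{i\pm1}$, and define
\[
\mathcal F_i:=\{x:\ y_i\ge\alpha_0,\ \ b(u_{i-1}+u_{i+1})\le1-\alpha_0,\ \ J_\pm\ge1,\ \ y_k\le0\text{ for }|k-i|\ge2\}.
\]

\begin{theorem}[Separating hyperplane for all parameters]\label{thm:plane}
For every CSTLN and $2\le i\le n-1$, the set $\mathcal F_i$ is forward invariant, contains every set $\mathcal R^{(i)}_{\rm FI}$ of~\cite[Thm.~2]{heli}, and has $x^{*,i-1}$, $x^{*,i}$ and $x^{\dagger,i}$ in its interior. Let $\phi=y_{i-1}-y_{i+1}$. A trajectory starting in $\mathcal F_i$ converges to $x^{*,i-1}$ if $\phi>0$ initially, to $x^{*,i}$ if $\phi<0$, and to $x^{\dagger,i}$ if $\phi=0$.
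\end{theorem}

\begin{proof}
On $\mathcal R^{(i)}_{\rm FI}$ we have $y_i\ge\alpha\ge1/a>\alpha_0$, $J_\pm\ge1$ and $b(u_{i-1}+u_{i+1})\le1-\alpha$, so this set lies in $\mathcal F_i$. At the three equilibria, $y_i\ge h>\alpha_0$ and $b(u_{i-1}+u_{i+1})=1-y_i$. Moreover, $J_\pm\ge(a+b)h>1$ at the attractors, and $J_\pm=1+(\delta^2+3\delta\epsilon+\epsilon^2)/\Delta$ at the saddle. The outer inputs there are at most $1-\min J_\pm<0$, so every constraint is strict.

For invariance, solve~\eqref{eq:y} with $u_k$ replaced by $0$ for $|k-i|\ge2$. With $\beta_0=(1-\alpha_0)/b$, the first two constraints define the convex polyhedron
\[
y_i\ge\alpha_0,\qquad y_{i\pm1}\le\beta_0,\qquad y_{i-1}+y_{i+1}\le\beta_0 .
\]
Since $\alpha_0\le h$, we have $1-b\alpha_0\le\beta_0$. On the three kinds of faces we therefore get, respectively, $\dot y_i\ge0$, $\dot y_{i\pm1}\le1-b\alpha_0-\beta_0\le0$, and $\dot y_{i-1}+\dot y_{i+1}\le2(1-b\alpha_0)-(1+a)\beta_0\le0$. The polyhedron is invariant by Nagumo's theorem~\cite{blanchini}. At a point of it with $J_+\le1$, we have $u_{i+1}\le\alpha_0\le y_i$, and replacing the constant $1$ in~\eqref{eq:y} by $J_+$ gives
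\[
\dot y_{i-1}\ge\delta u_{i-1}+\kappa(y_i-u_{i+1}),\qquad
\dot y_i\ge\kappa u_{i-1}+\delta y_i,\qquad
\dot y_{i+1}\ge\kappa y_i-\epsilon u_{i+1}.
\]
All three bounds are nonnegative, so $J_+$ cannot fall below $1$. By symmetry, neither can $J_-$. Thus $\dot y_k\le-y_k$ for $|k-i|\ge2$, and these inputs stay nonpositive. The modified solution is therefore the true one.

For convergence we evaluate the usual energy~\cite{hahnloser,heli} at $u$. The function $V=\frac12u^\top(I-W)u-\one^\top u$ satisfies $\dot V=-\|\dot u\|_2^2$ almost everywhere, and $y$ is bounded by Lemma~\ref{lem:bounds}. Hence $u$ is constant along each orbit in the $\omega$-limit set. Such an orbit is a solution of $\dot y=-y+\text{const}$ that is bounded on all of $\mathbb R$, so it is an equilibrium. No equilibrium has support $\{i\}$, since it would have $y_{i\pm1}=\epsilon>0$. The limit set is connected, so it is one of the three listed equilibria.

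Finally, $\dot\phi=-\phi+a(u_{i-1}-u_{i+1})$ gives $|\dot\phi|\le(1+a)|\phi|$, so the sign of $\phi$ is preserved. Near the saddle $\dot\phi=\delta\phi$, so a trajectory with $\phi\ne0$ cannot converge to it. The signs of $\phi$ at the three equilibria now identify the limit.
\end{proof}

Sets of this type cannot certify more than $O(n^{-1/2})$. Every point that they assign to $x^{*,i}$ has $y_i>0$ or $y_{i+1}>0$. Both inequalities fail at $x^{*,i}+\frac{h}{b(n-1)}\one$, which is at distance $h\sqrt n/(b(n-1))$ from the attractor.

\subsection{ROA certification via input gaps}\label{sec:gaps}

We next give certificates that allow arbitrarily many active neurons. Fix $i$ and define
\[
p=\min\{y_i,y_{i+1}\},\quad q=\max_{k\ne i,i+1}y_k,\quad G=p-[q]_+,\quad Z=y_i+y_{i+1}-2h,\quad \zeta=\delta h/\mu .
\]
From~\eqref{eq:y}, $\dot Z\le-(1+b)Z$, so $[Z]_+$ decays at least like $e^{-t}$.

\begin{definition}
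The \emph{level} of neuron $k$ is $\ell(k)=\min\{|k-i|,|k-i-1|\}$. The \emph{gaps} are $D_0=p-q$ and, for $1\le j\le d_i-2$,
\[
D_j=\min_{\ell(k)\le j}y_k-\max_{\ell(k)>j}y_k .
\]
We write $N_j=[-D_j]_+$ and $N_{-1}=0$.
\end{definition}

\begin{lemma}[Gap dynamics]\label{lem:gap}
Along every trajectory,
\begin{align}
\dot D_j&\ge-D_j-\Lambda\max\{N_{j-1},N_j,N_{j+1}\} &&\text{for }0\le j\le d_i-3,\label{eq:D}\\
\dot G&\ge\epsilon(h-G)-[Z]_+ &&\text{when }q\le0,\label{eq:G1}\\
\dot G&\ge\delta G-\kappa q &&\text{when }q>0,\ G>0,\label{eq:G2}\\
\dot G&\ge\delta G-\kappa N_1 &&\text{when }q>0,\ G>0,\ d_i\ge3.\label{eq:G3}
\end{align}
\end{lemma}

\begin{proof}
Let $k$ and $l$ attain the minimum and the maximum in $D_j$. Write $k^+$ for the neighbor of $k$ of higher level and $k^-$ for its other neighbor, and likewise for $l$. The global inhibition cancels, leaving
\begin{equation}\label{eq:diff}
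\dot D_j=-D_j+a(u_k-u_l)+\kappa(u_{k^-}-u_{l^-})+\kappa(u_{k^+}-u_{l^+}).
\end{equation}
The first and third differences are at least $-N_j$ and $-N_{j+1}$. The second is at least $-N_{j-1}$ if $j\ge1$. If $j=0$, then $k^-$ is the member of the pair with the larger input, so the second difference is at least $-N_0$. This proves~\eqref{eq:D}.

When $q>0$ and $G>0$, we have $G=D_0=u_k-u_l$ and $N_0=0$. The last difference in~\eqref{eq:diff} is at least $-q$, and at least $-N_1$ if $d_i\ge3$. This proves~\eqref{eq:G2} and~\eqref{eq:G3}. When $q\le0$, we have $G=p$ and $\dot p=1-p-b[2h+Z-p]_+$. This equals $\epsilon(h-p)-bZ$ if $2h+Z-p\ge0$. Otherwise $p<0$, and $\dot p=1-p\ge\epsilon(h-p)$.
\end{proof}

\begin{lemma}[Trapping set]\label{lem:trap}
The set $\{x:G\ge h-\zeta,\ Z\le\epsilon\zeta/2\}$ lies in $\A_i$. In particular, $R_i\ge\epsilon\zeta/(4a\sqrt n)$ for all $i$.
\end{lemma}

\begin{proof}
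The bound on $Z$ persists in time. If $q>0$ and $G\ge h-\zeta$, then $\delta G\ge2\kappa\zeta$ and $q\le h+Z/2-G\le5\zeta/4$, so~\eqref{eq:G2} gives $\dot G\ge3\kappa\zeta/4$. The right sides of~\eqref{eq:G1} and~\eqref{eq:G2} are thus positive for $G$ near $h-\zeta$, and the set is invariant. On it, $\dot G\ge\min\{3\kappa\zeta/4,\ \epsilon(h-G)-[Z]_+\}$, so $\liminf G\ge h$. Together with $[Z]_+\to0$, this forces $y_i,y_{i+1}\to h$ and $[q]_+\to0$. The last claim follows because the set contains $x^{*,i}+z$ whenever $\|Wz\|_\infty\le\epsilon\zeta/4$, and $\|Wz\|_\infty\le a\sqrt n\|z\|_2$.
\end{proof}

Even a very small lead of the pair $\{i,i+1\}$ is decisive, provided the inputs are nearly ordered by level over a window of logarithmic length.

\begin{lemma}[Contraction onto the peak]\label{lem:collapse}
For each $B\ge1$ there is $K_B\ge2$ with the following property. Let $0<\rho\le1/2$, and let $m$ be an integer with $K_B\log(1/\rho)\le m\le d_i-2$. If a state satisfies~\eqref{eq:B}, $D_0\ge\rho$, and $D_j\ge-e^{-m}$ for $1\le j\le m$, then it lies in $\A_i$.
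\end{lemma}

\begin{proof}
Constants in this proof may depend on $B$. Let $\Theta=\max_{0\le j\le m}e^{m-j}N_j$. Then $\Theta(0)\le1$, and $N_m\le C_B$ at all times by Lemma~\ref{lem:bounds}. When $\Theta>C_B$, the maximum is attained at some $j<m$, and~\eqref{eq:D} gives $\dot\Theta\le3\Lambda\Theta$. Hence $\Theta(t)\le C_Be^{3\Lambda t}$.

Let $\tau=C_1\log(1/\rho)$, where $C_1$ is fixed below independently of $K_B$. If $K_B$ is large enough in terms of $C_1$, the bound on $\Theta$ gives
\[
N_0,\ N_1\le\frac{\delta\rho e^{-\tau}}{4\Lambda^2}\qquad\text{on }[0,\tau].
\]
By~\eqref{eq:D}, $D_0(t)\ge\rho e^{-t}/2$ on this interval, and so $\kappa N_1\le\delta D_0/2$ there.

By Lemma~\ref{lem:bounds} and the decay of $[Z]_+$, there is a constant $t_1$ such that $G(t_1)\ge-2C_B$ and $Z\le\epsilon\zeta/2$ from time $t_1$ on. On $[t_1,\tau]$, as long as $G\le h-\zeta$, inequalities~\eqref{eq:G1} and~\eqref{eq:G3} give
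\[
\dot G\ge\epsilon\zeta/2\quad\text{if }q\le0,\qquad\qquad
\dot G\ge\delta G/2\ \text{ and }\ G=D_0\ge\rho e^{-t}/2\quad\text{if }q>0 .
\]
Suppose $G$ has not yet reached $h-\zeta$. Only the first case can occur while $G\le0$, so $G\ge0$ by a constant time $t_2$. One time unit later, $G\ge c_1\rho$ for a constant $c_1>0$. After that $\dot G\ge c_2G$, where $c_2=\min\{\delta/2,\epsilon\zeta/(2h)\}$. Thus $G$ reaches $h-\zeta$ by time $t_2+1+c_2^{-1}\log(h/(c_1\rho))$. Choose $C_1$ so that this is at most $\tau$ for all $\rho\le1/2$, and apply Lemma~\ref{lem:trap}.
\end{proof}

\begin{lemma}[Bounded total activity]\label{lem:bounded}
For each $S_0>0$ there are $r_0>0$ and $d_0$, independent of $n$, such that $x\in\A_i$ whenever $d_i\ge d_0$, $\one^\top x\le S_0$ and $\|x-x^{*,i}\|_2\le r_0$.
\end{lemma}

\begin{proof}
For $r_0\le1$ we have $\|Mx\|_\infty\le2\Lambda$ and $-\sqrt n\le\one^\top x\le S_0$, so~\eqref{eq:B} holds with $B$ depending only on $S_0$. At $x^{*,i}$ all gaps are nonnegative and $D_0=ah>1/2$. Moving to $x$ changes each gap by at most $2\Lambda r_0$. Apply Lemma~\ref{lem:collapse} with $\rho=1/4$, $m=\lceil K_B\log4\rceil$, $r_0=e^{-m}/(8\Lambda)$ and $d_0=m+2$.
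\end{proof}

\subsection{ROA certification via diffusion}\label{sec:heat}

It remains to treat states whose total activity $\one^\top x$ is large. We parametrize it as
\[
S(T):=(T^3e^{\mu T}+3\Lambda)/a ,
\]
where $T$ will be the duration of the diffusion. If $\|x\|_2\le3$ and $\one^\top x=S(T)$, then $n\ge S(T)^2/9$, so $n$ is at least exponentially large in $T$. The \emph{profile} of $x$ is the solution of
\begin{equation}\label{eq:F}
\dot F=-\Lambda F+M[F]_+,\qquad F(0)=Mx .
\end{equation}
Each component of this Lipschitz vector field is nondecreasing in the other coordinates. The comparison principle for cooperative systems therefore applies: a subsolution that starts below a supersolution stays below it~\cite{smith}.

\begin{lemma}[Reduction to the profile]\label{lem:reduce}
Let $\|x\|_2\le3$ and $\one^\top x=S(T)$ with $T$ large. The trajectory from $x$ passes through a state with $\|T^3y-F(T)\|_\infty\le CT^{-3}$.
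\end{lemma}

\begin{proof}
Let $v=Mx$, so $\|v\|_2\le3\Lambda$, and let $\lambda=1/(aS(T)-3\Lambda)$. All inputs are nonpositive at $\lambda'x$ for $\lambda\le\lambda'\le1$, so the trajectory equals $e^{-t}x$ until it reaches $\lambda x$. Restart the clock there. Put $\lambda_t=\lambda e^{\mu t}$, so that $\lambda_T=T^{-3}$. Write $y=\xi+s\one$, where $\xi=Mx(t)$ and $s=1-a\one^\top x(t)$. Then
\[
\dot\xi=-\xi+Mu,\quad \xi(0)=\lambda v,\qquad\qquad \dot s=1-s-aU,\quad s(0)=-3\Lambda\lambda .
\]

We first bound $s$ from above. Since $\xi\ge e^{-t}\lambda v$, we have $\bar\xi\ge-3\Lambda\lambda/\sqrt n$. Lemma~\ref{lem:bounds} gives $\bar y\le1/(bn)$, and $1/\sqrt n\le3/S(T)\le3a\lambda$. Hence
\[
s=\bar y-\bar\xi\le C\lambda/\sqrt n\le C\lambda^2 .
\]
It follows that $\|u\|_2\le\|\xi\|_2+C\lambda$, and Gronwall's inequality gives $\|\xi\|_2\le C\lambda_t$.

When $s<0$, we have $U=\sum_k[\xi_k-|s|]_+\le\|\xi\|_2^2/(4|s|)$. So there is $C_0$ such that $\dot s\ge1/2$ whenever $s\le-C_0\lambda_t^2$. Because $\lambda_t$ increases, if this condition holds at some time, it also held at all earlier times. Therefore
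\[
|s(t)|\le C\lambda_t^2+[3\Lambda\lambda-t/2]_+,\qquad\text{and so}\qquad
\frac{|s(T)|}{\lambda_T}+\int_0^T\frac{|s|}{\lambda_t}\,dt\le C\lambda_T .
\]
The vector $f=\xi/\lambda_t$ solves $\dot f=-\Lambda f+M[f+(s/\lambda_t)\one]_+$ with $f(0)=F(0)$. Thus $\frac{d}{dt}\|f-F\|_\infty\le\Lambda|s|/\lambda_t$. The claim follows from $T^3y(T)=f(T)+(s(T)/\lambda_T)\one$.
\end{proof}

The next lemma reads off the limit of the trajectory from the peak of the profile.

\begin{lemma}[Peak selection]\label{lem:peak}
Fix $\gamma\in(0,1/2]$. Let $x$ be as in Lemma~\ref{lem:reduce}, with $T$ large in terms of $\gamma$. Let $\beta\ge T^{-5/2}$, let $L\ge T^{1/6}$ be an integer, and let $j$ satisfy $d_j>L$. Measure levels from the pair $\{j,j+1\}$, and suppose that
\begin{align}
|\nabla F_k(T)+\beta(k-j)|&\le(\tfrac12-\gamma)\beta &&\text{for }|k-j|\le L,\label{eq:pa}\\
F_k(T)&\le F_j(T)-\beta L^2/4 &&\text{for }\ell(k)>L.\label{eq:pb}
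\end{align}
Then $x\in\A_j$.
\end{lemma}

\begin{proof}
The function $-\beta\ell(k)(\ell(k)+1)/2$ has increments $-\beta(k-j)$. If $k$ and $l$ have levels $r<r'\le L$, then $|k-l|\le r+r'+1$, and~\eqref{eq:pa} gives
\[
F_k(T)-F_l(T)\ge\beta(r+r'+1)\Big(\frac{r'-r}2-\frac12+\gamma\Big)\ge2\gamma\beta .
\]
Let $m=\lfloor L/2\rfloor$. For $\ell(k)\le m$, \eqref{eq:pa} also gives $F_k(T)\ge F_j(T)-\beta(m+1)^2/2$. For large $L$, this exceeds the right side of~\eqref{eq:pb} by at least $\beta$. The state in Lemma~\ref{lem:reduce} therefore has
\[
D_r\ge T^{-3}(2\gamma\beta-CT^{-3})\ge T^{-6}\qquad(0\le r\le m).
\]
It satisfies~\eqref{eq:B} with $B=1$, since $\|F(T)\|_\infty\le\|F(0)\|_\infty\le3\Lambda$. As $m/\log T\to\infty$, Lemma~\ref{lem:collapse} applies with $\rho=T^{-6}$.
\end{proof}

On nonnegative vectors, \eqref{eq:F} is a discrete heat equation with semigroup $H_t=e^{t(M-\Lambda I)}$. We collect standard facts about it (cf.~\cite{lawler}). Let
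\[
\Gamma_t(w)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\kappa t(1-\cos\sigma)}\cos(w\sigma)\,d\sigma,\qquad
g(w)=\frac{e^{-w^2/(4\kappa)}}{\sqrt{4\pi\kappa}}\qquad(w\in\mathbb R).
\]
On $\mathbb Z$, $\Gamma_t$ is the law of a random walk that jumps in each direction at rate $\kappa$. The matrix $H_t$ is the kernel of this walk killed at $0$ and $n+1$. For $t\ge1$ and $0\le r\le4$, uniformly in $w$,
\begin{equation}\label{eq:lclt}
\Gamma_t^{(r)}(w)=t^{-(r+1)/2}\big(g^{(r)}(w/\sqrt t)+O(1/t)\big).
\end{equation}
This follows by integrating $|e^{-2\kappa t(1-\cos\sigma)}-e^{-\kappa t\sigma^2}|\le Ct\sigma^4e^{-t\sigma^2/C}$ against $|\sigma|^r$ on $[-\pi,\pi]$. Chernoff's bound and the reflection principle give
\begin{gather}
\Gamma_t(k)\le e^{2\kappa t\sigma^2-\sigma|k|}\qquad(k\in\mathbb Z,\ 0\le\sigma\le1),\label{eq:tail}\\
0\le H_t(k,l)\le\Gamma_t(k-l)-\Gamma_t(k+l)\qquad(k,l\in[n]).\label{eq:image}
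\end{gather}
The deficit in the upper bound of~\eqref{eq:image}, summed over $l$, is at most the probability that the walk from $k$ reaches $n+1$ by time $t$. For $k\le2n/3$ this is $O(t/n^2)$ by Kolmogorov's inequality, which is exponentially small in $T$ wherever we use it. Finally, $H_t$ is a contraction on $\ell_2$ and on $\ell_\infty$, and
\begin{equation}\label{eq:smooth}
\|H_t\|_{1\to2}=\|H_t\|_{2\to\infty}\le\Gamma_{2t}(0)^{1/2}\le C(1+t)^{-1/4}.
\end{equation}

Two effects move the peak of the profile. Define
\[
\omega(T)=(2d_i+1)\exp\Big(-\frac{(2d_i+1)^2}{4\kappa T}\Big),\qquad
\varrho(T)=h\Big(\frac2\pi\Big)^{1/4}(\kappa T)^{-3/4}.
\]
We will see that the nearer end of the chain pushes the peak inward by about $\omega(T)$ sites, and that the worst perturbation of norm $\varrho(T)$ moves it by about half a site.

\begin{theorem}[Diffusion-based ROA certification]\label{thm:heat}
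For each $\gamma\in(0,1/2)$ there is $T_0=T_0(\epsilon,\delta,\gamma)$ such that the following hold for all $T\ge T_0$, all $n$ and all $i$.
\begin{enumerate}
\item[(i)] If $\one^\top x=S(T)$ and $\displaystyle\omega(T)+\frac{\|x-x^{*,i}\|_2}{2\varrho(T)}\le\frac12-\gamma$, then $x\in\A_i$.
\item[(ii)] If $\theta\ge0$, $\frac12+\gamma\le\omega(T)+\frac\theta2\le1$ and $S(T)\le\sqrt n/2$, then some $x$ in the ROA of a neighboring attractor satisfies $\|x-x^{*,i}\|_2\le\theta\varrho(T)+S(T)/\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry, assume $i=d_i\le n/2$. Write $\omega=\omega(T)$ and $\varrho=\varrho(T)$, and set
\[
k_0=i+\tfrac12,\qquad L=\lfloor T^{0.3}\rfloor,\qquad \beta=\Lambda h\,g(0)\,T^{-3/2}/\kappa .
\]
In both parts $n$ is at least exponentially large in $T$, and $\omega\le1$. The latter means $k_0^2\ge\kappa T\log(2k_0)$, so $k_0/\sqrt T\to\infty$. All limits are taken as $T\to\infty$, uniformly in $n$, $i$, $x$ and $\theta$.

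\emph{Step 1: the unperturbed profile.} Let $v^*=Mx^{*,i}$ and $F^*(t)=H_tv^*$, and put
\begin{equation}\label{eq:Psi}
\Psi_t(w)=\sum_lv^*_l\big(\Gamma_t(w-l)-\Gamma_t(w+l)\big).
\end{equation}
By~\eqref{eq:image}, $F^*_k(t)\le\Psi_t(k)$, with exponentially small error for $k\le2n/3$ and $t\le T$. The vector $v^*$ is supported on four sites, is symmetric about $k_0$, and has sum $2\Lambda h$. Taylor's theorem and~\eqref{eq:lclt} give, for $r=0,1$,
\begin{equation}\label{eq:Psi2}
\Psi_t^{(r)}(w)=2\Lambda h\,t^{-(r+1)/2}\Big[g^{(r)}\Big(\frac{w-k_0}{\sqrt t}\Big)-g^{(r)}\Big(\frac{w+k_0}{\sqrt t}\Big)+O(1/t)\Big].
\end{equation}
In particular,
\[
\Psi_T'(w)/\beta=-(w-k_0)e^{-(w-k_0)^2/(4\kappa T)}+(w+k_0)e^{-(w+k_0)^2/(4\kappa T)}+o(1).
\]
Let $|w-k_0|\le3L$. The first term is $k_0-w+o(1)$, since $L^3/T\to0$. The second is $\omega+o(1)$: if $k_0\le T^{0.6}$ its ratio to $\omega$ tends to $1$, and otherwise both tend to $0$. Integrating over $[k,k+1]$,
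\begin{equation}\label{eq:grad}
\nabla F_k^*(T)=\beta\,(i-k+\omega+o(1))\qquad\text{for }|k-i|\le2L .
\end{equation}
For $j\in\{i,i+1\}$, the same estimate gives $g((j+k_0)/\sqrt T)=O(1/k_0)$, so $F_j^*(T)\ge2\Lambda hg(0)T^{-1/2}-O(1/T)$. For $|k-k_0|\ge L$, \eqref{eq:Psi2} gives $F_k^*(T)\le2\Lambda hg(0)T^{-1/2}-(\frac12-o(1))\beta L^2$. Since $\beta L^2$ has order $T^{-0.9}$, we conclude that
\begin{equation}\label{eq:outer}
\|F(T)-F^*(T)\|_\infty=O(1/T)\quad\Longrightarrow\quad\text{\eqref{eq:pb} holds for $j=i$ and for $j=i+1$.}
\end{equation}

\emph{Step 2: sensitivity of the slope.} Define $\psi^t\in\mathbb R^n$ by $\psi^t_l=t^{-1}g'((k_0-l)/\sqrt t)$. For $t\in[T/2,T]$, $|k-i|\le2L$ and any $v\in\mathbb R^n$,
\begin{equation}\label{eq:sens}
\nabla(H_tv)_k=\langle\psi^t,v\rangle+o(T^{-3/4})\|v\|_2,\qquad
\big\|[\pm\psi^t]_+\big\|_2=(1+o(1))\Big(\frac Tt\Big)^{3/4}\frac{\beta}{2\Lambda\varrho}.
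\end{equation}
Indeed, we may replace $H_t$ by the right side of~\eqref{eq:image}. By~\eqref{eq:lclt},
\[
\Gamma_t(k+1\mp l)-\Gamma_t(k\mp l)=t^{-1}g'\big((k_0\mp l)/\sqrt t\big)+O(LT^{-3/2}).
\]
The squared errors sum to $O(T^{-1.8})$ over $|k_0\mp l|\le T^{0.6}$, and the remaining terms are negligible by~\eqref{eq:tail} with $\sigma=T^{-1/2}$. The Gaussian term with argument $k_0+l$ has $\ell_2$ norm $o(T^{-3/4})$ because $k_0/\sqrt T\to\infty$. This proves the first formula. The second is a Riemann sum for $\int_0^\infty g'(w)^2dw=(16\sqrt{2\pi}\,\kappa^{3/2})^{-1}$, combined with $\beta/(2\Lambda\varrho)=\frac14(2\pi)^{-1/4}(\kappa T)^{-3/4}$.

\emph{Step 3: the rectifier removes negative noise.} Let $x=x^{*,i}+z$ be as in (i), so that $\|z\|_2\le\varrho$. Put $\hat z=|Mz|$ and $E=F-F^*$. The functions $F^*\pm H_t\hat z$ are a solution and a subsolution of~\eqref{eq:F}, respectively. Hence $|E|\le H_t\hat z$, and
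\begin{equation}\label{eq:E}
\|E(t)\|_2\le\Lambda\|z\|_2,\qquad \|E(t)\|_\infty\le C\varrho\,t^{-1/4}.
\end{equation}
The negative part of $E$ is much smaller. With an entrywise minimum, define
\[
\chi=\min\{F^*,e^{-\Lambda t}\hat z\},\qquad
Y(t)=\int_0^tH_{t-\tau}M\chi(\tau)\,d\tau\ge0,\qquad
\underline F=F^*-e^{-\Lambda t}\hat z-Y .
\]
Then $\underline F(0)\le F(0)$ and
\[
\dot{\underline F}=-\Lambda\underline F+M\big([F^*-e^{-\Lambda t}\hat z]_+-Y\big)\le-\Lambda\underline F+M[\underline F]_+ .
\]
So $[-E]_+\le Y+e^{-\Lambda t}\hat z$. By~\eqref{eq:tail}, $\chi_k(\tau)\le\min\{Ce^{2\kappa\tau-|k-k_0|},\ \Lambda\varrho e^{-\Lambda\tau}\}$. Splitting the sum over $k$ at $|k-k_0|=(2\kappa+\Lambda)\tau+\log(1/\varrho)$ gives $\|\chi(\tau)\|_1\le C\varrho e^{-\Lambda\tau}(\tau+\log T)$. With~\eqref{eq:smooth}, we obtain
\begin{equation}\label{eq:Eneg}
\big\|[-E(t)]_+\big\|_2\le C\varrho\,t^{-1/4}\log T .
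\end{equation}

\emph{Step 4: proof of (i).} Fix $\vartheta\in(0,1/2)$ and $K\ge1$. Let $t_0=\vartheta T$ and $Q=\lfloor K\sqrt T\rfloor$, and for $t\in[t_0,T]$ write
\[
E(t)=H_{t-t_0}E(t_0)+\tilde E(t).
\]
Fix $k$ with $|k-i|\le L$. For $v\ge0$ we have $|\langle\psi^t,v\rangle|\le\max_\pm\|[\pm\psi^t]_+\|_2\,\|v\|_2$. Apply this to the positive and negative parts of $E(t_0)$. By~\eqref{eq:sens}--\eqref{eq:Eneg},
\[
\big|\nabla(H_{T-t_0}E(t_0))_k\big|\le\beta\Big((1-\vartheta)^{-3/4}\frac{\|z\|_2}{2\varrho}+o(1)\Big).
\]

To bound $\nabla\tilde E_k$, we use reflection and the maximum principle, a device that goes back to Brandt~\cite{brandt}. We have $\tilde E(t_0)=0$, and $\|\tilde E\|_\infty\le E_0:=C\vartheta^{-1/4}/T$ by~\eqref{eq:E}. For $t\in[t_0,T]$ and $|l-k_0|\le2Q$, \eqref{eq:Psi2} shows that $F^*_l(t)$ is at least $T^{-1/2}$ times a positive constant depending on $\vartheta$ and $K$. By~\eqref{eq:E}, $F_l(t)>0$ there for large $T$, so the rectifier has no effect in this region. Consequently $w_r=\tilde E_{k+r}-\tilde E_{k+1-r}$ satisfies
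\[
\dot w_1=\kappa(w_2-3w_1),\qquad \dot w_r=\kappa(w_{r+1}-2w_r+w_{r-1})\quad(2\le r<Q),
\]
with $w(t_0)=0$ and $|w_Q|\le2E_0$. The function $2E_0r/Q$ is a supersolution of this cooperative system. Comparing it with $\pm w$ gives $|\nabla\tilde E_k(T)|\le2E_0/Q\le C\vartheta^{-1/4}K^{-1}\beta$.

Adding these two bounds to~\eqref{eq:grad},
\[
|\nabla F_k(T)+\beta(k-i)|\le\beta\Big(\omega+(1-\vartheta)^{-3/4}\frac{\|z\|_2}{2\varrho}+\frac{C}{\vartheta^{1/4}K}+o(1)\Big).
\]
Choose $\vartheta$ small, then $K$ large, then $T_0$ large, so that the right side is at most $(\frac12-\frac\gamma2)\beta$. Condition~\eqref{eq:pb} follows from~\eqref{eq:outer} and~\eqref{eq:E}. Lemma~\ref{lem:peak} gives $x\in\A_i$.

\emph{Step 5: proof of (ii).} Here $\theta\le2$. Take
\[
x=x^{*,i}+z+\nu\one,\qquad z=\theta\varrho\,[\psi^T]_+\big/\big\|[\psi^T]_+\big\|_2,
\]
with $\nu$ chosen so that $\one^\top x=S(T)$. Since $0\le\one^\top z\le CT^{-1/2}$, we have $0\le\nu\le S(T)/n\le1/S(T)$. Thus $x$ is within the stated distance of $x^{*,i}$, and $\|x\|_2\le3$. As $x\ge0$, its profile solves the linear heat equation:
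\[
F(T)=F^*(T)+H_TMz+O(1/S(T))\qquad\text{entrywise}.
\]
The vector $z$ samples a fixed Lipschitz function with Gaussian decay at spacing $T^{-1/2}$, so $\|Mz-\Lambda z\|_2=o(\varrho)$. By~\eqref{eq:grad} and~\eqref{eq:sens},
\[
\nabla F_k(T)+\beta(k-i-1)=\beta\big(\omega+\tfrac\theta2-1+o(1)\big)\qquad\text{for }|k-i|\le2L .
\]
This gives~\eqref{eq:pa} for $j=i+1$, with $\gamma/2$ in place of $\gamma$. Condition~\eqref{eq:pb} follows from~\eqref{eq:smooth} and~\eqref{eq:outer}. Hence $x\in\A_{i+1}$.
\end{proof}

Theorem~\ref{thm:heat} applies only when $d_i$ is large. The remaining attractors can be dislodged by a uniform perturbation.

\begin{lemma}[Attractors near an end]\label{lem:end}
For each $d\ge1$ there is $C_d$, independent of $n$, such that $R_i\le C_d/\sqrt n$ whenever $d_i=d$.
\end{lemma}

\begin{proof}
By symmetry, let $i=d$. Since $R_i\le\sqrt2h$, the distance to a neighboring attractor, we may assume that $n$ is large. Constants in this proof may depend on $d$. Expanding~\eqref{eq:Psi} in $l$ and using~\eqref{eq:lclt} gives, for $r=0,1$,
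\[
\Psi_T^{(r)}(w)=T^{-1-r/2}\big(\Phi^{(r)}(w/\sqrt T)+O(1/T)\big),\qquad \Phi=-2\Big(\sum_ll\,v^*_l\Big)g' .
\]
On $[0,\infty)$, the function $\Phi$ increases to a nondegenerate maximum at $\sqrt{2\kappa}$ and then decreases. Take a large integer $j>d$, and define $T$ by $\sqrt{2\kappa T}=j+\frac12$. For $n\ge S(T)^2$, let $x=x^{*,i}+\nu\one$ with $\one^\top x=S(T)$. Then $\|x-x^{*,i}\|_2\le S(T)/\sqrt n\le1$. Up to errors exponentially small in $T$, we have $F_k(T)\le\Psi_T(k)$, with equality for $k\le2n/3$.

Put $\beta=|\Phi''(\sqrt{2\kappa})|T^{-2}$ and $L=\lfloor T^{0.2}\rfloor$. By Taylor's theorem and the unimodality of $\Phi$,
\begin{align*}
\nabla F_k(T)&=-\beta(k-j)+O(L^2T^{-5/2}) &&\text{for }|k-j|\le L,\\
F_k(T)&\le F_j(T)-(\tfrac12-o(1))\beta L^2+O(T^{-2}) &&\text{for }|k-j-\tfrac12|\ge L .
\end{align*}
So~\eqref{eq:pa} with $\gamma=1/4$ and~\eqref{eq:pb} hold once $j$ is large in terms of $d$. Fix such a $j$. Then $x\in\A_j$ by Lemma~\ref{lem:peak}, and $R_i\le S(T)/\sqrt n$.
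\end{proof}

\subsection{Robustness certification}\label{sec:radius}

We now determine the radius. For $r\in\{\frac12,1,4\}$, let
\[
\tau_r(d)=\frac{(2d+1)^2}{4\kappa\log(r(2d+1))}.
\]
The function $\omega$ is increasing, and $\omega(\tau_r(d_i))=1/r$. Each $\tau_r(d)$ is asymptotic to $d^2/(\kappa\log d)$ as $d\to\infty$. In the present notation, \eqref{eq:dc} reads $d_c(n)^2=\kappa\log n\log\log n/(4\mu)$.

\begin{theorem}[Robustness radius]\label{thm:main}
Fix $\epsilon\in(0,1)$ and $\delta>0$, and let $c=1$.
\begin{enumerate}
\item[(a)] There is $C=C(\epsilon,\delta)$ such that, for all $n\ge3$ and $1\le i\le n-1$,
\[
\frac1C\min\Big\{\frac1{(\log n)^{3/4}},\ \frac{e^{\mu\tau_4(d_i)}}{\sqrt n}\Big\}\le R_i\le
C\min\Big\{\frac1{(\log n)^{3/4}},\ \frac{e^{\mu\tau_{1/2}(d_i)}}{\sqrt n}\Big\}.
\]
\item[(b)] Fix $\gamma>0$. As $n\to\infty$, uniformly over all $i$ with $d_i\ge(1+\gamma)d_c(n)$,
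\[
R_i=(1+o(1))\,\frac{2h}{\pi^{1/4}}\Big(\frac{\mu}{\kappa\log n}\Big)^{3/4}.
\]
\item[(c)] If $n\to\infty$ and $d_i/d_c(n)\to\gamma\in[0,1]$, then $R_i=n^{-(1-\gamma^2)/2+o(1)}$. If $d_i$ stays bounded, then $R_i$ has order $n^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $d=d_i$ and $\tau_r=\tau_r(d)$. For $x=x^{*,i}+z$ we have $\one^\top x\le2+\sqrt n\|z\|_2$.

(a) Lemmas~\ref{lem:trap} and~\ref{lem:end} prove both bounds when $d$ is below any fixed constant. We may therefore assume that $d$, and hence $n$, is large. Let $T_0$ be given by Theorem~\ref{thm:heat} with $\gamma=1/8$.

For the lower bound, let $\|z\|_2$ be at most a small constant times the first minimum. If $\one^\top x\le S(T_0)$, then $x\in\A_i$ by Lemma~\ref{lem:bounded}. Otherwise $\one^\top x=S(T)$ for some $T>T_0$. From $S(T)\le\min\{e^{\mu\tau_4},\,2+\sqrt n\}$ we get $T\le\tau_4$ and $T\le C\log n$. Thus $\omega(T)\le1/4$ and $\|z\|_2\le\varrho(T)/4$, and Theorem~\ref{thm:heat}(i) gives $x\in\A_i$.

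For the upper bound, apply Theorem~\ref{thm:heat}(ii) with $T=\min\{\tau_1,\log n/(4\mu)\}$ and $\theta=2(1-\omega(T))$. Here $S(T)\le n^{1/3}$, and $\theta=0$ if $T=\tau_1$. In either case $R_i\le C(\log n)^{-3/4}$. We also have $R_i\le3S(\tau_1)/\sqrt n$. If $S(\tau_1)\le\sqrt n/2$, this follows from Theorem~\ref{thm:heat}(ii) with $T=\tau_1$ and $\theta=0$; otherwise it follows from $R_i\le\sqrt2h$. Finally, $S(\tau_1)\le Ce^{\mu\tau_{1/2}}$, because $\tau_{1/2}-\tau_1$ has order $d^2/\log^2d$, which dominates $\log\tau_1$.

(b) Let $T_n=\log n/(2\mu)$. The claim is that $R_i/\varrho(T_n)\to1$. The function $w\mapsto we^{-w^2/(4\kappa T_n)}$ decreases for $w^2\ge2\kappa T_n$, so for large $n$
\[
\omega(T_n)\le2(1+\gamma)\,d_c(n)\,(\log n)^{-(1+\gamma)^2/2}\longrightarrow0 .
\]
Fix $\gamma'\in(0,1/2)$, and let $T_0$ be given by Theorem~\ref{thm:heat} with margin $\gamma'/4$. Suppose that $\|z\|_2\le(1-\gamma')\varrho(T_n)$ and $n$ is large. Then $\one^\top x\le\sqrt n\le S(T_n)$. If $\one^\top x\le S(T_0)$, Lemma~\ref{lem:bounded} applies. Otherwise $\one^\top x=S(T)$ with $T_0<T\le T_n$, and
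\[
\omega(T)+\frac{\|z\|_2}{2\varrho(T)}\le\omega(T_n)+\frac{1-\gamma'}2\le\frac12-\frac{\gamma'}4 ,
\]
so Theorem~\ref{thm:heat}(i) applies. Hence $R_i\ge(1-\gamma')\varrho(T_n)$. Conversely, Theorem~\ref{thm:heat}(ii) with $T=(1-\gamma')T_n$ and $\theta=1+\gamma'$ gives
\[
R_i\le(1+\gamma')(1-\gamma')^{-3/4}\varrho(T_n)+n^{-\gamma'/2+o(1)} .
\]
Let $n\to\infty$ and then $\gamma'\to0$.

(c) The first hypothesis implies $\mu\tau_r=(\gamma^2/2+o(1))\log n$ for each $r$. Both statements now follow from (a).
\end{proof}

In the memory system of~\cite{heli}, a linear encoder $W_E$ sends a pattern $P$ with additive noise $\eta$ to the target state $x_{\rm tar}=W_E^\top(P+\eta)$. As in that paper, we assume that the controller places the latent state at $x_{\rm tar}$ and is then switched off. The radius $R_i$ then bounds the tolerable noise from both sides.

\begin{corollary}[Noise tolerance in pattern space]
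Let $W_E\ne0$ have singular values $\sigma_1\ge\dots\ge\sigma_n$, and let $e_P=\|W_E^\top P-x^{*,i}\|_2$ be the encoding error. Every $\eta$ with $\|\eta\|_2<(R_i-e_P)/\sigma_1$ gives $x_{\rm tar}\in\A_i$. If $W_E$ has rank $n$, then some $\eta$ with $\|\eta\|_2\le(R_i+e_P)/\sigma_n$ gives $x_{\rm tar}\notin\A_i$. In particular, if $e_P=0$ and $W_E$ has orthonormal columns, the noise tolerance is exactly $R_i$.
\end{corollary}

\begin{proof}
The first claim follows from $\|x_{\rm tar}-x^{*,i}\|_2\le e_P+\sigma_1\|\eta\|_2$. For the second, take $x\notin\A_i$ at distance $R_i$ from $x^{*,i}$, and let $\eta$ be the minimum-norm solution of $W_E^\top\eta=x-W_E^\top P$.
\end{proof}

\section{Conclusion}

We extended the hyperplane description of CSTLN regions of attraction to all admissible parameters, and determined how the robustness radius depends on the length of the chain when the parameters are fixed. The order $n^{-1/2}$ is correct at the ends of the chain. Outside a boundary layer of width about $d_c(n)$, the radius decays only like $(\log n)^{-3/4}$, with the constant given in~\eqref{eq:sharp}. Theorem~\ref{thm:plane} is explicit for every $n\ge3$. In contrast, we have not made the constant in Theorem~\ref{thm:main}(a) or the rate in Theorem~\ref{thm:main}(b) explicit, so that theorem does not give numerical certificates for short chains. Explicit finite-size bounds and networks on other graphs are left for future work.

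\end{document}
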